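# RESOURCE ALLOCATION AMONG SIMULATION TIME STEPS, ONE PATH AT A TIME

Claude

*Autonomous unpublished manuscript*

When a simulation estimates a sum of sequentially generated cashflows, stopping some paths early can reduce variance at fixed cost. Glasserman and Staum (2003) showed that, for positive step costs, positive tail variances, and real-valued sample sizes, the optimal number of paths to reach each step is proportional to the square root of a slope of a convex hull. This paper proves their theorem, with uniqueness, from one identity and one inequality. The identity writes variance plus priced cost as an integral over paths. The inequality says that a convex hull lies below its supporting lines, and it selects the best length for each path separately. The same argument gives a formula for the optimal variance that does not mention the hull, and a family of integer allocations that are exactly optimal for their own cost.

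(*Simulation, efficiency: variance reduction. Programming, nonlinear: order constraints.*)

## 1. INTRODUCTION

A simulation with early stopping can be described by the number of paths that reach each time step, or by the number of time steps that each path reaches. The optimal design is usually sought in the first description, where the variables are tied together by order constraints. This paper uses the second, where the problem separates once cost has been given a price.

The result to be proved is Theorem 1 of Glasserman and Staum (2003). They construct a Lagrange multiplier for every order constraint and verify the first-order conditions. Essentially the same problem appears in the unbiased estimation method of Rhee and Glynn (2015) and in the dimension reduction method of Kahalé (2020), whose proof is the simplest earlier one that we know. It passes to an auxiliary problem, solves that problem, and transfers the solution back. The proof given here works with the original problem throughout.

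We borrow the idea of treating an order-constrained problem one level set at a time. It is established in isotonic regression; see Hochbaum and Queyranne (2003) and especially Jordan et al. (2020). Our contribution is to observe that here the problem at each level is just that of finding a supporting line to the points in the theorem, so that no further argument is needed. We use no result from any of these papers.

Section 2 sets up the problem. Section 3 states the theorem and compares the proof with earlier ones. Section 4 draws two further consequences, and §5 concludes. The proofs are in Appendix A.

## 2. THE EARLY STOPPING PROBLEM

The quantity to be estimated is $\mu=\mathbf E[X_1+\cdots+X_m]$, where the cashflows $X_k$ have finite variances and covariances $\sigma_{kl}$. Paths are independent and identically distributed. Step $k$ costs $c_k>0$ per path and is simulated on paths $1,\dots,n_k$. A path cannot skip a step, so

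$$n_1\ge n_2\ge\cdots\ge n_m>0. \tag{1}$$

With a budget $C>0$, we also require

$$\operatorname{Cost}(\mathbf n)\triangleq\sum_{k=1}^m c_kn_k\le C. \tag{2}$$

The estimator $\hat\mu$ adds up the sample means of the $m$ cashflows.

LEMMA 1. *Let $v_k=\sigma_{kk}+2\sum_{l>k}\sigma_{kl}$. For integers $n_k$ satisfying (1), the variance of $\hat\mu$ is*

$$\operatorname{Var}(\mathbf n)\triangleq\sum_{k=1}^m\frac{v_k}{n_k}. \tag{3}$$

As in Glasserman and Staum (2003), the resource allocation problem is the relaxation

$$\min_{\mathbf n\in\mathcal N}\operatorname{Var}(\mathbf n), \tag{4}$$

where $\mathcal N$ consists of all real vectors satisfying (1) and (2). Some of the $v_k$ may be negative.

## 3. SOLUTION OF THE RESOURCE ALLOCATION PROBLEM

Put $V_k=v_1+\cdots+v_k$ and $C_k=c_1+\cdots+c_k$, with $V_0=C_0=0$. Then $V_m-V_k$ is the variance of $X_{k+1}+\cdots+X_m$. We keep the original assumption that these tail variances are positive:

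$$V_k<V_m,\qquad k=0,\dots,m-1. \tag{5}$$

Let $\mathcal V=\{(C_k,V_k):k=0,\dots,m\}$. The upper boundary of $\operatorname{conv}(\mathcal V)$, or upper hull, is a concave polygonal curve whose vertices belong to $\mathcal V$. Write $u_k^*$ for its slope over the interval $[C_{k-1},C_k]$.

THEOREM 1 (Glasserman and Staum 2003). *Let $C$ and $c_1,\dots,c_m$ be positive, and let $v_1,\dots,v_m$ be real numbers satisfying (5). Then problem (4) has the unique solution*

$$n_k^*=\sqrt{\frac{u_k^*}{\nu}},\qquad \nu=\left(\frac1C\sum_{k=1}^m c_k\sqrt{u_k^*}\right)^2. \tag{6}$$

*Its variance, divided by that of the standard allocation $n_1=\cdots=n_m=C/C_m$, is*

$$R=\frac{\sum_{i=1}^m\sum_{j=1}^m v_ic_j\sqrt{u_j^*/u_i^*}}{\sum_{i=1}^m\sum_{j=1}^m v_ic_j}. \tag{7}$$

The proof indexes paths by a real number $t>0$ and defines the *length of path $t$* as

$$\ell(t)\triangleq\#\{k:n_k>t\}.$$

It rests on the identity

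$$\operatorname{Var}(\mathbf n)+\nu\operatorname{Cost}(\mathbf n)=\int_0^\infty\left(\frac{V_m-V_{\ell(t)}}{t^2}+\nu\,C_{\ell(t)}\right)dt. \tag{8}$$

Each path is charged for the steps it simulates and for the variance it leaves out. The best length for path $t$ is the index of the point at which a line of slope $\nu t^2$ touches $\mathcal V$ from above. Path $t$ should therefore take step $k$ when $u_k^*>\nu t^2$, and this is (6).

EXAMPLE. Take three independent cashflows with variances $2,6,1$, unit costs, and $C=500$. The slopes $u_k^*$ are $4,4,1$, and $\nu=10^{-4}$. With $s=\nu t^2$, the charges for lengths $0,1,2,3$ are proportional to

$$9,\qquad 7+s,\qquad 1+2s,\qquad 3s.$$

Length 3 is best for $t<100$, length 2 for $100<t<200$, and length 0 for $t>200$. Thus $\mathbf n^*=(200,200,100)$ and $R=25/27$.

Kahalé (2020, Theorem 3.1 and Appendix G of the arXiv version) treats the equivalent problem of minimizing the product of cost and variance. In our notation, his proof has three parts.

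1. A comparison lemma, obtained by summation by parts, shows that replacing each $V_k$ by the height $V_k^*$ of the upper hull cannot increase the objective. It also gives a condition for equality.
2. The Cauchy–Schwarz inequality and its equality case solve the resulting auxiliary problem.
3. The relations $(V_k^*-V_k)(n_k^*-n_{k+1}^*)=0$ are verified, and the lemma is applied again to return to the original problem.

Gupta and Juneja (2026, Lemma 2) follow the same plan, with pooled blocks in place of the hull, for a splitting problem with positive variance components.

The present proof has no auxiliary problem, comparison lemma, or Cauchy–Schwarz step. Because it minimizes an integrand, it has no separate lower bound to be shown tight. It needs only two elementary integrals and the supporting line property of the hull. It also derives the solution, whereas the arguments above start from the hull and verify it.

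Identity (8) is a mixture representation of the kind that Jordan et al. (2020) use for general isotonic regression. They go on to study how the minimizers at different levels fit together, and they express the solution through min-max formulas. Here those steps are unnecessary, since the ordered slopes of the hull supply the minimizers at all levels at once. Replacing a budget by a price is the device of Everett (1963).

Assumption (5) excludes only degenerate cases. If $V_m>0$ but a later tail variance vanishes, that tail sum is constant, the hull ends in a horizontal edge, and (6) assigns no paths to the steps under that edge. The optimality argument covers this case too, if one allows $n_k=0$ and defines $\operatorname{Var}(\mathbf n)$ as the integral of the first term in (8).

## 4. FURTHER CONSEQUENCES

The results of this section are not needed for Theorem 1. The first expresses the optimal variance directly in terms of the data.

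COROLLARY 1. *Under the hypotheses of Theorem 1,*

$$\operatorname{Var}(\mathbf n^*)=\nu C=\frac1{4C}\left(\int_0^\infty\min_{0\le j\le m}\left\{\frac{V_m-V_j}{t^2}+C_j\right\}dt\right)^2.$$

The first equality also appears in Kahalé (2020). The second shows at a glance that lowering the tail variances cannot raise the optimal variance. That is the deterministic step in the theorem of Glasserman and Staum (2003, Theorem 5) on fictitious cashflows.

Those authors set aside two practical complications: sample sizes are integers, and a pilot run may already have produced $p$ complete paths. Both are restrictions on the path lengths, so both fit into (8).

COROLLARY 2. *Assume the hypotheses of Theorem 1, and fix $\lambda>0$ and an integer $p\ge1$. Let $n_k^\circ$ be the larger of $p$ and the greatest integer $i\geq 1$ with $\lambda i(i-1)<u_k^*$. Then $\mathbf n^\circ$ minimizes $\operatorname{Var}(\mathbf n)$ among integer vectors with $n_1\ge\cdots\ge n_m\ge p$ and $\operatorname{Cost}(\mathbf n)\le\operatorname{Cost}(\mathbf n^\circ)$.*

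The threshold $i(i-1)$ is familiar from exact allocation in stratified sampling; see Wright (2014). The corollary solves the integer problem for the budgets $\operatorname{Cost}(\mathbf n^\circ)$ that arise as $\lambda$ varies. It does not solve it for the budgets in between.

## 5. CONCLUSION

Once cost is priced, the early stopping problem is a separate choice of length for each path. The convex hull enters because each choice maximizes a linear function over the same finite set of points. The square root enters because path $t$ weighs variance by $1/t^2$. These two observations prove the theorem of Glasserman and Staum.

## APPENDIX A: PROOFS

PROOF OF LEMMA 1. For $k\le l$, the sample means of $X_k$ and $X_l$ have $n_l$ paths in common, so their covariance is $n_l\sigma_{kl}/(n_kn_l)=\sigma_{kl}/n_k$. Summing over all pairs gives (3). ∎

PROOF OF THEOREM 1. The upper hull is concave and its last edge rises, by (5). Hence $u_1^*\ge\cdots\ge u_m^*>0$ and $\mathbf n^*$ satisfies (1). The choice of $\nu$ makes $\operatorname{Cost}(\mathbf n^*)=C$.

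For any $\mathbf n$ satisfying (1), the steps with $n_k>t$ are the first $\ell(t)$ steps. Summing

$$\frac{v_k}{n_k}+\nu c_kn_k=\int_{n_k}^\infty\frac{v_k}{t^2}\,dt+\int_0^{n_k}\nu c_k\,dt$$

over $k$ therefore gives (8). The integrand in (8) is least when $j=\ell(t)$ maximizes $V_j-sC_j$, where $s=\nu t^2$.

Along the upper hull, $y-sx$ increases while the slope exceeds $s$ and does not increase afterward. Its maximum over $\operatorname{conv}(\mathcal V)$ is thus attained at the vertex where it stops increasing, which is a point of $\mathcal V$. So for every $s>0$,

$$j=\#\{k:u_k^*>s\}\quad\text{maximizes}\quad V_j-sC_j\quad\text{over }0\le j\le m, \tag{9}$$

and the maximizer is unique unless $s$ is one of the slopes.

For $s=\nu t^2$, the index in (9) is $\#\{k:n_k^*>t\}$, the length of path $t$ under $\mathbf n^*$. Hence $\mathbf n^*$ minimizes the integrand in (8) at every $t$, and for all $\mathbf n\in\mathcal N$,

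$$\operatorname{Var}(\mathbf n^*)+\nu C\le\operatorname{Var}(\mathbf n)+\nu\operatorname{Cost}(\mathbf n)\le\operatorname{Var}(\mathbf n)+\nu C.$$

This proves optimality. If $\mathbf n\ne\mathbf n^*$, their path lengths differ on an interval of values of $t$, so the first inequality is strict.

Finally, substituting (6) into (3) gives $\operatorname{Var}(\mathbf n^*)=C^{-1}\sum_{i,j}v_ic_j\sqrt{u_j^*/u_i^*}$. The standard allocation has variance $C^{-1}V_mC_m=C^{-1}\sum_{i,j}v_ic_j$. The quotient is (7). ∎

PROOF OF COROLLARY 1. The preceding proof shows that $\mathbf n^*$ minimizes (8) among all vectors satisfying (1), including the multiples $a\mathbf n^*$ with $a>0$. So $\operatorname{Var}(\mathbf n^*)/a+a\nu C$ is least at $a=1$, which forces $\operatorname{Var}(\mathbf n^*)=\nu C$. Evaluating (8) at $\mathbf n^*$ now gives

$$2\nu C=\int_0^\infty\min_j\left\{\frac{V_m-V_j}{t^2}+\nu C_j\right\}dt=\sqrt\nu\int_0^\infty\min_j\left\{\frac{V_m-V_j}{\tau^2}+C_j\right\}d\tau,$$

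where $\tau=t\sqrt\nu$. Square this equation and divide by $4\nu C$. ∎

PROOF OF COROLLARY 2. The vector $\mathbf n^\circ$ is nonincreasing because the slopes are. For any integer vector with $n_1\ge\cdots\ge n_m\ge p$, the length $\ell(t)$ equals $m$ for $t<p$, and it equals $m_i\triangleq\#\{k:n_k\ge i\}$ for $i-1\le t<i$. The derivation of (8) holds with $\lambda$ in place of $\nu$, so

$$\operatorname{Var}(\mathbf n)+\lambda\operatorname{Cost}(\mathbf n)=\lambda pC_m+\sum_{i>p}\left(\frac{V_m-V_{m_i}}{i(i-1)}+\lambda C_{m_i}\right).$$

By (9), term $i$ is least when $m_i=\#\{k:u_k^*>\lambda i(i-1)\}$. For $i>p$, this number is $\#\{k:n_k^\circ\ge i\}$. Thus $\mathbf n^\circ$ minimizes the left side, and no competitor of equal or lower cost can have smaller variance. ∎
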